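# Adversarial Combinatorial Bandits with Sparse Rewards and Non-linear Links: Every Regret Exponent from 3/4 to 1

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Han and Wang (2021) proved that choosing $K$ out of $N$ arms against an adversary costs regret $\Theta_K(\min\{T,\sqrt{N^KT}\})$ for every non-polynomial link function. Their hard reward vectors are dense. We determine how far this rate can be improved when the reward vectors are sparse. Among bounds $O_K(N^bT^\gamma)$ whose exponents do not depend on $K$, the optimal $\gamma$ is $(1+2\delta)/(1+3\delta)$ for every regular link, where $\delta$ is the lower density of the orders at which the link's finite differences have a fixed sign. Every value in $[3/4,1]$ occurs, and no smooth non-polynomial link allows less than $3/4$. The logistic link has exponent $1$. For assortment optimization under the multinomial logit model, the regret falls to $\widetilde O_K(N^{1/4}T^{3/4})$, and the exponent $3/4$ is optimal even when the purchased product is observed.

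## 1. Introduction

In the adversarial combinatorial bandit problem, a learner faces $N$ arms for $T$ periods. In period $t$, an adaptive adversary fixes a hidden vector $v_t\in[0,1]^N$. The learner selects a set $S_t$ of exactly $K$ arms and observes

$$r_t\sim \mathrm{Bernoulli}(R(S_t,v_t)),\qquad R(S,v)=g\Big(\sum_{i\in S}v_i\Big), \tag{1}$$

for a known link $g:\mathbb R_+\to[0,1]$. The regret is

$$\max_{|S^\star|=K}\mathbb E\sum_{t=1}^T\big[R(S^\star,v_t)-R(S_t,v_t)\big]. \tag{2}$$

Chen, Han and Wang (2021) showed that all smooth non-polynomial links have minimax regret $\Theta_{g,K}(\min\{T,\sqrt{N^KT}\})$. Thus learning takes about $N^K$ periods, whatever the link.

Their adversary assigns a positive constant to every arm outside the optimal set, so $\|v_t\|_1$ is of order $N$. In recommendation, this describes a customer who is interested in the whole catalogue. A customer who considers only a few products has bounded $\|v_t\|_1$, although those products may change arbitrarily from one customer to the next.

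**Question 1.** *Suppose $\|v_t\|_1\le s$, with $s$ independent of $N$. Is regret $O_{K,s}(N^bT^\gamma)$ possible with $b$ and $\gamma<1$ independent of $K$? How small can $\gamma$ be?*

### 1.1 Our results

Theorem 1 and Proposition 1 give the following answer.

**Corollary 1 (Informal).** *Let $\delta$ be the asymptotic fraction of orders $j$ at which the $j$-th mixed differences of $g$ at the origin have a fixed sign. For non-polynomial links, the optimal exponent in Question 1 is*
$$\frac{1+2\delta}{1+3\delta}.$$

| Link | Exponent for unrestricted $v_t$ | Exponent for sparse $v_t$ |
|---|---|---|
| $x/(1+x)$, $\ 1-e^{-x}$ | $1$ | $3/4$ |
| logistic, $\ \tanh x$, $\ x^2/(1+x^2)$ | $1$ | $1$ |
| an explicit one-parameter analytic family | $1$ | every value in $[3/4,1]$ |

Sparsity therefore separates links that are equivalent in the unrestricted problem. Monotonicity and concavity do not decide the outcome, since $x/(1+x)$ and $\tanh x$ lie at opposite ends of the scale.

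Our lower bounds use i.i.d. vectors with at most $K$ non-zero entries. Our upper bounds hold against adaptive adversaries and need only the $\ell_1$ constraint.

### 1.2 Dynamic assortment optimization

In the multinomial logit (MNL) model, a customer who is offered $S$ buys $i\in S$ with probability $v_i/(1+\sum_{l\in S}v_l)$, and otherwise buys nothing. The seller observes this choice. With known profits $p_i\in[0,1]$, the regret is (2) for
$$R(S,v)=\frac{\sum_{i\in S}p_iv_i}{1+\sum_{i\in S}v_i}.$$
We call this the *choice model*, and we call (1) the *binary model*.

**Corollary 2.** *In the choice model with arbitrary profits and $\|v_t\|_1\le s$, some policy has regret $O_{K,s}\big((N\log N)^{1/4}T^{3/4}\big)$.*

So a fixed accuracy is reached after about $N$ customers instead of $N^K$. The loss of the $\sqrt T$ rate is unavoidable.

**Corollary 3.** *Let $K\ge6$ be a multiple of $3$, and let $p_i\equiv1$. For infinitely many $N$ there is $T=\Theta_K(N^{2K/3+8})$ such that every policy has regret $\Omega_K(N^{-5/2}T^{3/4})$ against some i.i.d. sequence of $K$-sparse vectors.*

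Taking $K$ large rules out $O_K(N^bT^\gamma)$ for every fixed $b$ and every $\gamma<3/4$.

### 1.3 Proof techniques

Consider the MNL link and a target accuracy $\varepsilon$, and ignore fixed powers of $N$.

For the upper bound, sparsity allows only about $1/\varepsilon$ groups of arms to be active together with frequency $\varepsilon$. The differences of the link have fixed signs, so a frequently active group produces a visible interaction. These groups can therefore be found one size at a time. Testing each group $\varepsilon^{-2}$ times costs $\varepsilon^{-3}$, and balancing this with $\varepsilon T$ gives $T^{3/4}$. For a general link, the number of groups becomes $\varepsilon^{-1/\delta}$.

A matching lower bound must make these tests expensive and also prevent the learner from performing them with near-optimal sets. We do this in three steps.

- Pairwise penalties restrict the near-optimal sets to a code, whose arms are overlapping views of a hidden string.
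- A portion of the string can be specified by different numbers of views. Hence interactions of different orders, and of opposite signs, coincide on the code. They can cancel even though all mixture weights are non-negative.
- After cancellation, a wrong codeword has the same feedback law under every other hidden string. The learner must either search the code or pay for many sets outside it.

### 1.4 Other related works

The closest work is Chen, Han and Wang (2021), from which we take the model and the idea of hiding one good set in a mixture. Cesa-Bianchi and Papini (2026) give an explicit parity construction for a related winner-feedback problem, again with dense vectors. For constant $v_t$, the MNL problem has regret $\widetilde O(\sqrt{NT})$ (Agrawal et al., 2019).

Sparse rewards have been studied for multi-armed bandits (Kwon and Perchet, 2016; Bubeck et al., 2018) and for semi-bandits (Erez and Koren, 2025), in each case with additive rewards. We know of no earlier analysis of sparsity for adversarial non-linear links.

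Several tools are borrowed. Searching one size at a time is the Apriori idea (Agrawal and Srikant, 1994), and Feldman and Kothari (2014) use a similar monotonicity to learn coverage functions. We turn tests into a policy using the information analysis of Russo and Van Roy (2016) and minimax duality, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). The conflict graph of local views comes from Feige et al. (1996). Charging for informative actions is a standard device in partial monitoring (Cesa-Bianchi et al., 2006).

### 1.5 Notations

A $K$-set is a subset of $[N]$ of size $K$. We write $A-i$ and $A+i$ for deletion and insertion. Let $v(A)=\sum_{i\in A}v_i$ and $v^A=\prod_{i\in A}v_i$, and let $v|_A$ be $v$ with the entries outside $A$ set to zero. A vector is $j$-sparse if it has at most $j$ non-zero entries.

Put $\chi_A(S)=\mathbf 1\{A\subseteq S\}$. A function $F$ on all subsets of $[N]$ has the expansion
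$$F=\sum_A\widehat F(A)\chi_A,\qquad \widehat F(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(B).$$

Measures are finitely supported, and non-negative unless called signed. Their total absolute mass is $\|\cdot\|$. Positive constants $c,C$, including those hidden by $\asymp$, may depend on $g,K,s$ and on the window system of Section 2.2. They never depend on $N,T,\varepsilon$ or the profits.

## 2. Problem formulation and results

Throughout, $g:\mathbb R_+\to[0,1]$ is infinitely differentiable and is not a polynomial on $[0,1]$. In the choice model, $g(x)=x/(1+x)$.

Let $\mathfrak R_s(g,N,K,T)$ be the minimax value of (2) over adaptive adversaries confined to $\mathcal V_s=\{v\in[0,1]^N:\|v\|_1\le s\}$. In the binary model, define
$$\gamma(g)=\inf\big\{\gamma:\ \exists b\ \ \forall K\ \ \exists C\ \ \forall N\ge K,\,T\ge1:\ \ \mathfrak R_K(g,N,K,T)\le CN^bT^\gamma\big\}.$$
Our results are unchanged if the budget $s=K$ is replaced by any $s(K)\ge K$.

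For $j\ge1$ and $u\in[0,1]^j$, let
$$G_j(u)=\int_{[0,1]^j}g^{(j)}(\langle t,u\rangle)\,dt .$$
By the fundamental theorem of calculus, the coefficient of $\chi_A$ in $S\mapsto g(v(S))$ is
$$v^A\,G_{|A|}\big((v_i)_{i\in A}\big)\qquad(A\neq\emptyset). \tag{3}$$
No $G_j$ vanishes identically, because $G_j(u,0,\dots,0)\equiv0$ would make $g^{(j-1)}$ constant on $[0,1]$. By continuity, any sign taken by $G_j$ is taken at a point with positive coordinates.

Call the order $j$ *definite* if $G_j$ has no zero, and *indefinite* if $G_j$ takes both signs. Among the orders $1,\dots,j$, let $m(j)$ count the definite ones and let $\bar m(j)$ count those that are not indefinite. Set
$$\delta(g)=\liminf_{j\to\infty} m(j)/j .$$
We call $g$ *regular* if both of the following hold:

- $\bar m(j)-m(j)=o(j)$;
- for every $\eta>0$ and all large $j$, the functions $G_k$ with $j\le k\le(1+\eta)j$ together take both signs.

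**Theorem 1.** *Every link as above satisfies*
$$\frac34\ \le\ \gamma(g)\ \le\ \frac{1+2\delta(g)}{1+3\delta(g)} .$$
*If $g$ is regular, the second inequality is an equality.*

**Proposition 1.**

1. *The links $x/(1+x)$ and $1-e^{-x}$ have $\gamma(g)=3/4$.*
2. *For $1/(1+e^{x_0-x})$ with $x_0\in\mathbb R$, for $\tanh x$ and for $x^2/(1+x^2)$, all large orders are indefinite, and $\gamma(g)=1$.*
3. *Every number in $[3/4,1]$ equals $\gamma(g)$ for some regular analytic link.*

**Remark 1.** As in Chen, Han and Wang (2021), we do not track the dependence of constants on $K$. We also do not optimize the power of $N$, and we make no claim of computational efficiency.

### 2.1 Upper bounds

Define
$$D(\varepsilon)=\max_{1\le j\le K}\min\big\{N^j,\ \varepsilon^{-j/m(j-1)}\big\},$$
where the minimum means $N^j$ if $m(j-1)=0$.

**Proposition 2.** *In both models, for every $\varepsilon\in(0,1]$, the minimax regret over $\mathcal V_s$ is at most*
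$$C\varepsilon T+C\sqrt{D(\varepsilon)\,T\log N/\varepsilon}.$$

For a probability measure $\mu$ on $\mathcal V_s$, let $R_\mu(S)$ and $P_\mu^S$ be the mean reward and the feedback law of $S$ when $v\sim\mu$. The next lemma is proved in Section 4.

**Lemma 1.** *Let $N\ge4K$. For every probability measure $\bar\mu$ on $\mathcal V_s$ and every $\varepsilon\in(0,1]$, there is a distribution $\xi$ on $K$-sets such that every probability measure $\mu$ on $\mathcal V_s$ satisfies*
$$\max_{|S|=K}|R_\mu(S)-R_{\bar\mu}(S)|\le C\varepsilon+C\sqrt{D(\varepsilon)\,\mathbb E_{S\sim\xi}D_{\rm KL}(P_\mu^S\|P_{\bar\mu}^S)} .$$

*Proof of Proposition 2.* If $N<4K$, there are boundedly many actions, and the $O(\sqrt T)$ bound of Auer et al. (2002) suffices. Assume $N\ge4K$.

The learner has finitely many deterministic policies, and the regret is bounded. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary finitely supported prior on pairs consisting of a deterministic adaptive adversary and a comparator $S^\star$.

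In period $t$, let $\bar\mu$ be the law of $v_t$ given the observed history. Let $\mu_{S^\star}$ be its law given also $S^\star$. With probability $1-\varepsilon$, play a maximizer of $R_{\bar\mu}$. Otherwise draw $S_t$ from the distribution $\xi$ of Lemma 1.

Let $I_t$ be the mutual information between $S^\star$ and the action and feedback of period $t$, conditional on the history. Then
$$I_t\ge\varepsilon\,\mathbb E\,\mathbb E_{S\sim\xi}D_{\rm KL}(P^S_{\mu_{S^\star}}\|P^S_{\bar\mu}).$$
By Lemma 1 and Jensen's inequality, the expected regret in this period is at most
$$\varepsilon+\mathbb E\big[R_{\mu_{S^\star}}(S^\star)-R_{\bar\mu}(S^\star)\big]\le C\varepsilon+C\sqrt{D(\varepsilon)I_t/\varepsilon}.$$
The chain rule gives $\sum_tI_t\le K\log N$. Summing with the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of the upper bound in Theorem 1.* For $\delta(g)=0$ the bound is trivial. Otherwise fix $\kappa>1/\delta(g)$. There is $j_0$, independent of $K$, such that $j/m(j-1)\le\kappa$ for all $j>j_0$. Hence $D(\varepsilon)\le N^{j_0}\varepsilon^{-\kappa}$. Taking $\varepsilon=T^{-1/(3+\kappa)}$ gives $\gamma(g)\le(2+\kappa)/(3+\kappa)$. Let $\kappa\downarrow1/\delta(g)$. ∎

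*Proof of Corollary 2.* No derivative of positive order of $x/(1+x)$ has a zero on $\mathbb R_+$, so $m(j)=j$. Bounding each minimum in $D(\varepsilon)$ by the geometric mean with weights $1/j$ and $(j-1)/j$ gives $D(\varepsilon)\le N/\varepsilon$. Take $\varepsilon=(N\log N/T)^{1/4}$, or use the trivial bound $T$ if this exceeds $1$. ∎

### 2.2 Lower bounds

In this subsection all profits equal $1$. Define the *response* of $v$ at $S$ by
$$F_v(S)=\begin{cases}g(v(S))-g(0)&\text{in the binary model},\\[2pt] \big(v_i\mathbf 1\{i\in S\}/(1+v(S))\big)_{i\in[N]}&\text{in the choice model}.\end{cases}$$
The *reward* of a response is the sum of its coordinates. In both models, $F_v(S)$ has reward $f_v(S)=g(v(S))-g(0)$.

For a signed measure $\nu$, set $F_\nu=\int F_v\,d\nu$ and $f_\nu=\int f_v\,d\nu$. When $\nu$ is a probability measure, $F_\nu(S)$ determines the feedback law of $S$. Mass at $v=0$ does not affect $F_\nu$.

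The first lemma bounds the mass needed to produce one monomial.

**Lemma 2.** *Let $|A|=j\le K$ and $\sigma\in\{\pm1\}$. There is a measure $\nu$ on $j$-sparse vectors, with $\|\nu\|\le CN^{\bar m(j)}$, such that $f_\nu-\sigma\chi_A$ is constant on $K$-sets.*

*Proof.* We use induction on $j$. For $j=0$, take $\nu=0$.

Suppose that $G_j$ takes the sign $\sigma$. By (3), some vector supported on $A$, given a suitable constant mass, produces $\sigma\chi_A$ plus a bounded combination of the $\chi_B$ with $B\subsetneq A$. Cancel these by induction. The total mass is at most $CN^{\bar m(j-1)}$.

Otherwise $G_j$ takes the sign $-\sigma$, and $\bar m(j)=\bar m(j-1)+1$. Fix $i\in A$. On $K$-sets,
$$\sigma\chi_A=\sigma(K-j+1)\chi_{A-i}-\sigma\sum_{l\notin A}\chi_{A-i+l}.$$
Apply induction to the first term and the preceding case to each of the at most $N$ others. ∎

Fix $u_0\in(0,1]$ with $0<g(u_0)<1$, and let $\mu_{\rm base}$ be uniform on $\{u_0e_i:i\in[N]\}$. Its reward is constant on $K$-sets. Under any law that dominates $\frac12\mu_{\rm base}$, every feedback outcome of every $K$-set has probability at least $c/N$.

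Lemma 2 already gives a sparse version of the lower bound of Chen, Han and Wang.

**Proposition 3.** *In the binary model, for all large $N$ and all $T$,*
$$\mathfrak R_K(g,N,K,T)\ge c\min\big\{N^{-\bar m(K)}T,\ \sqrt{N^{K-1}T}\big\}.$$
*If $0<g(0)<1$, then $N^{K-1}$ can be replaced by $N^K$.*

*Proof.* Apply Lemma 2 to one $K$-set with $\sigma=1$, and permute the arms to obtain $\nu_{S^\star}$ for each $S^\star$. For $\varepsilon\le cN^{-\bar m(K)}$, draw $v_t$ from $\frac12\mu_{\rm base}+\varepsilon\nu_{S^\star}$, placing the remaining mass, at least $1/4$, at $0$. The feedback is Bernoulli with mean $p+\varepsilon\mathbf 1\{S=S^\star\}$, where $p$ does not depend on $S^\star$.

Compare this with the environment in which all means are $p$. The divergence between the histories, averaged over $S^\star$, is at most $CN\varepsilon^2T/\binom NK$. If also $\varepsilon\le c\sqrt{N^{K-1}/T}$, Pinsker's inequality gives an $S^\star$ that is played fewer than $T/2$ times with probability at least $1/2$. The regret is then at least $\varepsilon T/4$.

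If $0<g(0)<1$, the mass at $0$ keeps the means away from $0$ and $1$. This removes the factor $N$ from the divergence. ∎

For the links in Proposition 1(2), $\bar m(K)$ is bounded, so sparsity gains at most a fixed power of $N$. For the MNL link, Proposition 3 yields only the exponent $2/3$. The sharp exponent requires the following construction.

**The code.** A *window system* consists of an integer $h\ge2$ and a family $\mathcal J$ of non-empty subsets of $[2h]$, called windows, that cover $[2h]$. Let $w$ be the largest window size, and let $n$ be a large integer. The arms are the pairs $(J,y)$ with $J\in\mathcal J$ and $y\in\mathbb Z_n^J$. Set $K=|\mathcal J|$, and note that $N\asymp n^w$.

Each $z\in\mathbb Z_n^{2h}$ defines a *codeword*
$$S_z=\{(J,z_J):J\in\mathcal J\},$$
where $z_J=(z_k)_{k\in J}$. Two arms *conflict* if they assign different values to a common coordinate. A $K$-set without conflicts has exactly one arm per window, and is therefore a codeword.

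We call a window system *admissible* in the following cases.

- **Binary model.** For every $Y\subseteq[2h]$ with $|Y|\ge h+2$, the functions $G_j$ for which $Y$ can be partitioned into $j$ windows together take both signs.
- **Choice model.** The windows are the $2h$ singletons and $h$ disjoint pairs.

The key lemma, proved in Section 3, hides a bonus at $S_z$.

**Lemma 3.** *Fix an admissible window system and let $a=h+1$. There are measures $\nu_z$ on $K$-sparse vectors, with $\|\nu_z\|\le Cn^a$, and decompositions $F_{\nu_z}=F_*+\Phi_z$ on $K$-sets, such that:*

1. *$F_*$ does not depend on $z$, and its reward is the same at all codewords.*
2. *$\Phi_z(S_z)$ has reward $1$, and $\Phi_z(S_{z'})=0$ for all $z'\ne z$.*
3. *Every $K$-set $S$ has $\|\Phi_z(S)\|_1\le C$, and $\Phi_z(S)\ne0$ for at most a $Cn^{-h-2}$ fraction of the $z$.*

*In the binary model, if all windows have size at least $w_0$, the same holds with*
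$$a=\min\big\{h+1,\ w\,\bar m(\lfloor (h+1)/w_0\rfloor)\big\}.$$

**Lemma 4.** *In the setting of Lemma 3, let $K\ge2$. For every large $n$ there is $T\asymp n^{3a+h+7w-1}$ such that every policy has regret at least $c\,n^{2a+h+3w-1}$ against some i.i.d. sequence of $K$-sparse vectors.*

*Proof.* **The instances.** Let $\Psi(S)$ count the conflicting pairs in $S$. It is a sum of at most $N^2$ monomials of degree two. By Lemma 2, there is a measure $\nu_{\rm pen}$ of mass at most $CN^4$ such that $f_{\nu_{\rm pen}}+\Psi$ is constant on $K$-sets.

Choose $\rho=c_1N^{-4}\le 1$ and $\varepsilon=c_2\rho n^{-a}$, with constants small enough that $\rho\|\nu_{\rm pen}\|\le1/4$ and $\varepsilon\|\nu_z\|\le\rho/8$. In instance $z$, the vectors $v_t$ are drawn independently from
$$\tfrac12\mu_{\rm base}+\rho\,\nu_{\rm pen}+\varepsilon\,\nu_z,$$
with the remaining mass at $0$.

Relative to $S_z$, every other codeword loses exactly $\varepsilon$ in mean reward. Since $|f_v|\le1$, every non-codeword loses at least $\rho-2(\rho/8)\ge\rho/2$.

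**Information in one period.** Let $P_z^S$ be the feedback law of $S$ in instance $z$. Subtract $\varepsilon\Phi_z(S)$ from its response, adjusting the probability of the zero or no-purchase outcome so that the total remains one. The result $P_*^S$ does not depend on $z$. It is a probability law for large $n$, because every outcome has probability at least $c/N$ under $P_z^S$, while $\varepsilon=O(N^{-4})$.

Bounding the KL divergence by the $\chi^2$ divergence gives
$$D_{\rm KL}(P_*^S\|P_z^S)\le CN\varepsilon^2\,\mathbf 1\{\Phi_z(S)\neq0\}. \tag{4}$$
The average of this indicator over $z$ is $n^{-2h}$ if $S$ is a codeword, and at most $Cn^{-h-2}$ otherwise.

**Regret.** Set $T=\lfloor c_3\rho n^{h-1}/(N\varepsilon^3)\rfloor$ and fix a policy. Let $E_z$ be the event that it plays $S_z$ at least $T/2$ times and plays non-codewords at most $\varepsilon T/\rho$ times. Outside $E_z$, the losses in mean reward add up to at least $\varepsilon T/2$.

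Modify the policy so that, just before it would exceed this quota of non-codewords, it switches permanently to a fixed codeword. Let $\mathbb P'_z$ and $\mathbb P'_*$ be the laws of the modified history, and let $T_z$ count its plays of $S_z$. The two policies agree on $E_z$, so $\mathbb P_z(E_z)\le\mathbb P'_z(T_z\ge T/2)$.

By the chain rule, (4) and $a\le h+1$,
$$\frac1{n^{2h}}\sum_zD_{\rm KL}(\mathbb P'_*\|\mathbb P'_z)\le CN\varepsilon^2\Big(Tn^{-2h}+\frac{\varepsilon T}{\rho}n^{-h-2}\Big)\le Cc_3\big(n^{a-h-1}+n^{-3}\big)\le Cc_3 .$$
At most two strings $z$ can have $T_z\ge T/2$. By Pinsker's and Jensen's inequalities, the average of $\mathbb P_z(E_z)$ is therefore at most $2n^{-2h}+\sqrt{Cc_3}$. This is at most $1/2$ for small $c_3$ and large $n$.

Some instance thus has regret at least $\varepsilon T/4$. Substituting $\rho\asymp n^{-4w}$ and $\varepsilon\asymp n^{-a-4w}$ gives the stated powers. ∎

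*Proof of Corollary 3.* In the choice model, $K=3h$, $w=2$ and $a=h+1$. Lemma 4 gives $T\asymp n^{4h+16}$ and regret at least $cn^{3h+7}$, with $N\asymp n^2$. ∎

*Proof of the lower bounds in Theorem 1.* Suppose that $(b,\gamma)$ satisfies the condition in the definition of $\gamma(g)$. Letting $n\to\infty$ in Lemma 4 gives
$$2a+h+3w-1\le bw+\gamma(3a+h+7w-1).$$
Hence a sequence of admissible systems with $w/h\to0$ and $\limsup a/h\le\alpha$ implies
$$\gamma(g)\ge\frac{1+2\alpha}{1+3\alpha}. \tag{5}$$

**Arbitrary links.** We first show that, for every $j_0\geq 1$, the functions $G_j$ with $j\ge j_0$ together take both signs. If not, we may assume that they are all non-negative, replacing $g$ by $1-g$ if needed.

Choose $u\in(0,1]$ with $g(u)\ne g(0)$, and put $d_j=u^jG_j(u,\dots,u)$. By (3),
$$g(ku)=g(0)+\sum_{j\ge1}\binom kj d_j\qquad(k=0,1,2,\dots).$$
If $d_j>0$ for some $j\ge j_0$, the right side tends to infinity. Otherwise it is a bounded polynomial in $k$, hence constant. Both cases are contradictions.

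Now fix $j_0\ge2$, and choose $j_1\ge j_0$ so that $G_{j_0},\dots,G_{j_1}$ together take both signs. Let $h=j_0j_1$, and take as windows all non-empty sets of size at most $w=2j_1$. A set of size $r\in[h+2,2h]$ can be partitioned into $j$ windows whenever $r/w\le j\le r$. This range contains $[j_0,j_1]$, so the system is admissible. As $j_0\to\infty$, (5) with $\alpha=1$ gives $\gamma(g)\ge3/4$.

**Regular links.** Fix $w\ge2$, and take as windows all sets of size $w-1$ or $w$. A set of size $r$ can be partitioned into $j$ windows whenever $r/w\le j\le r/(w-1)$. By regularity, the system is admissible for all large $h$.

Set $h+1=(w-1)j$, and let $j\to\infty$ along a sequence with $\bar m(j)/j\to\delta(g)$. Lemma 3 allows $a\le w\bar m(j)$, so (5) holds with $\alpha=\delta(g)w/(w-1)$. Letting $w\to\infty$ completes the proof. ∎

## 3. Proof of Lemma 3

We construct the measure for $z=0$ and then translate it. The translation $(J,y)\mapsto(J,y+z_J)$ permutes the arms and maps $S_{z'}$ to $S_{z'+z}$. It acts accordingly on vectors, measures and responses. A subscript $z$ denotes this action.

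For $A\subseteq S_0$, let $Y(A)$ be the union of the windows of its arms. Call $A$ *high* if $|Y(A)|\ge h+2$, and *low* otherwise. Call $A$ a *partition of $Y$* if its windows are pairwise disjoint with union $Y$.

**Step 1: cancellation on the code.** For a measure $\mu$ on vectors supported in $S_0$, put
$$\Phi=\sum_{A\text{ high}}\widehat F_\mu(A)\chi_A,\qquad \lambda_Y=\sum_{A\subseteq S_0:\,Y(A)=Y}\widehat F_\mu(A).$$
The codeword $S_z$ contains $A$ exactly when $z$ vanishes on $Y(A)$. Therefore
$$\Phi(S_z)=\sum_{|Y|\ge h+2}\lambda_Y\,\mathbf 1\{z_Y=0\}. \tag{6}$$

We build $\mu$ so that $\lambda_{[2h]}$ has reward $1$ and every other $\lambda_Y$ in (6) is zero. Start from $\mu=0$ and process the sets $Y$ in decreasing order of size. At $Y$, we add mass only to vectors whose support is a partition $B$ of $Y$.

A unit mass at such a vector $v$ changes $\lambda_Y$ by exactly $\widehat F_v(B)$, because no proper subset of $B$ covers $Y$. Apart from this, it changes only those $\lambda_{Y'}$ with $Y'\subsetneq Y$. Earlier adjustments are therefore preserved. It remains to check that each adjustment is possible with non-negative mass.

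*Binary model.* By (3) and admissibility, $\widehat F_v(B)$ can have either sign. So $\lambda_Y$ can be moved to any real value.

*Choice model.* We use only indicator vectors $v=\mathbf 1_B$. For $i\in B$,
$$F_{\mathbf 1_B}(S)_i=\frac{\mathbf 1\{i\in S\}}{1+|S\cap B|}=\chi_{\{i\}}(S)\int_0^1t\prod_{l\in B-i}\big(1+(t-1)\chi_{\{l\}}(S)\big)\,dt .$$
Expanding the product shows that, for $\emptyset\ne A\subseteq B$,
$$\widehat F_{\mathbf 1_B}(A)=\beta_{|A|}\mathbf 1_A,\qquad\beta_j=\frac{(-1)^{j-1}}{j(j+1)}. \tag{7}$$
At $Y=[2h]$, choose a partition $B$ of odd size. Its coefficient has reward $1/(|B|+1)$, so we give it mass $|B|+1$.

At a later $Y$, (7) shows that the current $\lambda_Y$ lies in the linear span of the vectors $\mathbf 1_B$, where $B$ ranges over the partitions of $Y$. Since $|Y|\ge h+2$, the set $Y$ contains $k\ge2$ of the paired windows. A partition is specified by $k$ bits, which record the pairs that are split into singletons.

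The vector $\mathbf 1_B$ is an affine function of these bits, while $(-1)^{|B|}$ is their parity up to a fixed sign. Parity on two or more bits is orthogonal to all affine functions, so
$$\sum_{B\text{ partition of }Y}(-1)^{|B|-1}\mathbf 1_B=0 .$$
This is a linear relation among the vectors $\beta_{|B|}\mathbf 1_B$ in which every coefficient is strictly positive. Adding a large multiple of it turns any linear combination of these vectors into a non-negative one. In particular, $-\lambda_Y$ is a non-negative combination, as required.

In both models, the entries and masses used in $\mu$ do not depend on $n$. By (6), the translates $\Phi_z$ satisfy property 2, and they are uniformly bounded.

If $\Phi_z(S)\ne0$, then $S$ contains the translate of some high set $A$. There are at most $2^K$ choices of $A$ and at most $2^K$ choices of its image in $S$. Each choice fixes at least $h+2$ coordinates of $z$. This proves property 3.

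**Step 2: removing the low terms.** Since $F_{v|_B}(S)=F_v(S\cap B)$, Möbius inversion gives
$$\widehat F_v(A)\chi_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F_{v|_B}.$$
Subsets of low sets are low. Hence $F_\mu-\Phi=F_\theta$ for a signed measure $\theta$, independent of $n$, whose atoms have low support.

Each atom of $\theta$ has at most $n^{h+1}$ distinct translates. Let $\omega$ put mass $\|\theta\|$ on each distinct translate of an atom. Then $\omega$ is translation invariant, $\|\omega\|\le Cn^{h+1}$, and $\omega-\theta_z\ge0$ for all $z$. Define
$$\nu_z=\mu_z+\omega-\theta_z,\qquad F_*=F_\omega .$$
Then $F_{\nu_z}=F_*+\Phi_z$. Translations act transitively on the codewords, so property 1 holds. This proves the lemma for $a=h+1$.

**Step 3: a second way to remove them.** Consider the binary model with windows of size at least $w_0$. Every monomial of $F_\mu$ involves disjoint windows. So $F_\mu-\Phi$ is a bounded combination of monomials of degree at most $d=\lfloor(h+1)/w_0\rfloor$.

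By Lemma 2, there is a measure $\omega'$ on $K$-sparse vectors, of mass at most $CN^{\bar m(d)}\le Cn^{w\bar m(d)}$, such that $F_{\omega'}+F_\mu-\Phi$ is constant on $K$-sets. Let $F_*$ be this constant, and let $\nu_z$ be the translate of $\mu+\omega'$. Using the better of Steps 2 and 3 gives the last assertion. ∎

## 4. Proof of Lemma 1

**Step 1: interactions measurable from $K$-sets.** For a function $f$ on $K$-sets and $|A|\le K$, let $E_Af$ be the average of $f$ over the $K$-sets containing $A$. Put
$$W_Af=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}E_{A'}f,\qquad\text{so that}\qquad f(S)=\sum_{A\subseteq S}W_Af. \tag{8}$$

For $|B|\le K$ we have $E_{A'}\chi_B=\psi_{|B\setminus A'|}(|A'|)$, where
$$\psi_k(x)=\prod_{l=0}^{k-1}\frac{K-x-l}{N-x-l}=\prod_{l=0}^{k-1}\Big(1-\frac{N-K}{N-x-l}\Big).$$
On $[0,K]$, the $r$-th derivative of $\psi_k$ is $O(N^{-r})$, and $\psi_k=O(1/N)$ for $k\ge1$.

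Fix $A'\cap B$ in the sum defining $W_A\chi_B$. What remains is a finite difference of order $|A\setminus B|$ of a single $\psi_k$. Consequently,
$$|W_A\chi_B|\le CN^{-|A\setminus B|},\qquad W_A\chi_B=\mathbf 1\{B=A\}+O(1/N)\quad\text{if }B\supseteq A. \tag{9}$$

Let $f$ be either $S\mapsto g(v(S))$ or $S\mapsto R(S,v)$, with $v\in\mathcal V_s$. Each $\widehat f(B)$ is a mixed difference of a function with bounded derivatives, so $|\widehat f(B)|\le Cv^B$ for $|B|\le K$. Sparsity gives
$$\sum_{B:\,B\cap A=A'}v^B\le e^sv^{A'}.$$
Define $M_A(v)=\prod_{i\in A}(v_i+1/N)$. For $A\neq\emptyset$, (9) yields
$$|W_Af-\widehat f(A)|\le C\Big(\frac{v^A}N+\sum_{A'\subsetneq A}\frac{v^{A'}}{N^{|A\setminus A'|}}\Big)\le\frac CN\sum_{i\in A}M_{A-i}(v). \tag{10}$$

Let $M_A(\mu)$, $W_A^g(\mu)$ and $W_A^R(\mu)$ denote the $\mu$-averages of $M_A(v)$ and of $W_Af$ for the two choices of $f$. From the definition of $M_A$ and (10),
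$$M_A\le2M_{A-i},\qquad |W_A^g|+|W_A^R|\le CM_A,\qquad\sum_{|A|=j}M_A\le(s+1)^j. \tag{11}$$

If the order $|A|$ is definite, the coefficient (3) has a fixed sign and absolute value at least $cv^A$. Also $M_A(v)\le v^A+N^{-1}\sum_{i\in A}M_{A-i}(v)$. Averaging (10) therefore gives
$$M_A(\mu)\le C|W^g_A(\mu)|+\frac CN\sum_{i\in A}M_{A-i}(\mu)\qquad(|A|\text{ definite}). \tag{12}$$

**Step 2: the sets to test.** Set $U_\emptyset=1$. For $1\le|A|\le K$, define recursively $L_A=\min_{i\in A}U_{A-i}$ and
$$U_A=\begin{cases}\min\Big\{L_A,\ |W_A^g(\bar\mu)|+\frac1N\sum_{i\in A}U_{A-i}\Big\}&\text{if $|A|$ is definite},\\ L_A&\text{otherwise}.\end{cases}$$
Let $\mathcal D$ consist of $\emptyset$ and all $A$ with $L_A\ge\varepsilon$. This family does not depend on $\mu$. It is closed under taking subsets, because $U_A$ is non-increasing in $A$.

Given $\mu$, let
$$\eta=\max_{A\in\mathcal D}\max\big\{|W^g_A(\mu)-W^g_A(\bar\mu)|,\ |W^R_A(\mu)-W^R_A(\bar\mu)|\big\}.$$
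We claim that $M_A(\mu)\le C(U_A+\varepsilon+\eta)$, and prove it by induction on $|A|$. It holds for $A=\emptyset$. For non-empty $A$, induction and (11) give
$$M_A(\mu)\le C(L_A+\varepsilon+\eta).$$
This suffices if $|A|$ is not definite or if $A\notin\mathcal D$. In the remaining case, (12) gives the same bound with $L_A$ replaced by the second entry of the minimum defining $U_A$. The claim follows.

For $A\notin\mathcal D$, we conclude that $|W_A^R(\mu)|\le C(\varepsilon+\eta)$. The same argument applied to $\bar\mu$ gives $|W_A^R(\bar\mu)|\le C\varepsilon$. By (8),
$$\max_S|R_\mu(S)-R_{\bar\mu}(S)|\le C(\varepsilon+\eta). \tag{13}$$

**Step 3: counting.** We prove by induction that
$$\sum_{|A|=j}U_A^{\,j/m(j)}\le C\qquad\text{whenever }m(j)\ge1. \tag{14}$$
We use the functional Loomis–Whitney inequality (see Finner, 1992). For $j\ge2$ and a non-negative function $\varphi$ on $(j-1)$-sets, it implies
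$$\sum_{|A|=j}\prod_{i\in A}\varphi(A-i)^{1/(j-1)}\le C\Big(\sum_{|B|=j-1}\varphi(B)\Big)^{j/(j-1)}.$$
If $m(j-1)\ge1$, take $\varphi(B)=U_B^{(j-1)/m(j-1)}$. The induction hypothesis gives
$$\sum_{|A|=j}L_A^{\,j/m(j-1)}\le C. \tag{15}$$
This is (14) when $j$ is not definite.

When $j$ is definite, put $p=j/m(j)\ge1$. By (11), $\sum_{|A|=j}|W^g_A(\bar\mu)|^p\le C$. Moreover,
$$\sum_{|A|=j}\Big(\frac1N\sum_{i\in A}U_{A-i}\Big)^p\le CN^{1-p}\sum_{|B|=j-1}U_B^p\le CN^{1-p}N^{\,j-1-p(m(j)-1)}=C .$$
If $m(j)=1$, the second inequality follows from $U_B\le1$. Otherwise it follows from the induction hypothesis and Hölder's inequality, since $p\le(j-1)/(m(j)-1)$. This proves (14).

By (15) and the trivial count of $j$-sets, $|\mathcal D|\le CD(\varepsilon)$.

**Step 4: the test distribution.** To sample from $\xi$, choose $A$ uniformly from $\mathcal D$ and then a uniform $K$-set containing $A$. For every $f$ and every $A\in\mathcal D$, Jensen's inequality gives $|E_Af|^2\le|\mathcal D|\,\mathbb E_\xi f^2$. Since $\mathcal D$ is closed under taking subsets,
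$$|W_Af|\le2^K\sqrt{|\mathcal D|\,\mathbb E_\xi f^2}\qquad(A\in\mathcal D).$$
Both $\mathbb E_\mu g(v(S))$ and $R_\mu(S)$ are means of $[0,1]$-valued functions of the feedback. Pinsker's inequality therefore gives
$$\eta\le C\sqrt{D(\varepsilon)\,\mathbb E_{S\sim\xi} D_{\rm KL}(P_\mu^S\|P_{\bar\mu}^S)} .$$
Substituting this into (13) proves the lemma. ∎

## 5. Proof of Proposition 1

**Part 1.** No derivative of positive order has a zero on $\mathbb R_+$. Thus $\delta(g)=1$, and the two bounds of Theorem 1 coincide.

**Part 2.** Each link is meromorphic. Its poles nearest to the origin are a pair of simple non-real poles $\zeta,\bar\zeta$, namely $x_0\pm i\pi$, $\pm i\pi/2$ and $\pm i$, respectively. Let $q\ne0$ be the residue at $\zeta$. Choose $r>|\zeta|$ smaller than the modulus of every other pole.

The number $G_j(u,\dots,u)/j!$ is the divided difference of $g$ at $0,u,\dots,ju$. Take $u=\lambda/j^2$ with $0\le\lambda\le4\pi/|\mathrm{Im}(1/\zeta)|$. The residue theorem on the circle of radius $r$ gives, uniformly in $\lambda$,
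$$\frac{G_j(u,\dots,u)}{j!}=-2\,\mathrm{Re}\frac{q}{\prod_{k=0}^j(\zeta-ku)}+O(r^{-j})=-2\,\mathrm{Re}\frac{q\,e^{\lambda/(2\zeta)}}{\zeta^{j+1}}+o(|\zeta|^{-j}).$$
As $\lambda$ runs through its range, the argument of $e^{\lambda/(2\zeta)}$ makes a full turn, and its modulus stays bounded away from zero. Every large order is therefore indefinite. Hence $g$ is regular and $\delta(g)=0$.

**Part 3.** Define $\tau\approx3.19$ by $1-e^{-\tau}=2\sin\frac12$. For $\lambda>0$, let
$$g_\lambda(x)=\frac12+\frac{\lambda\cos x-e^{-\tau x}}{2(1+\lambda)} .$$
Put $r(x)=2\sin(x/2)/(1-e^{-\tau x})$, extended continuously to $x=0$, and put $\phi_j=j(1-\pi)/2$. The mixed difference of $e^{cx}$ at zero is $\prod_k(e^{cu_k}-1)$. It follows that $(-1)^{j-1}G_j(u)$ is a strictly positive multiple of
$$1-\lambda\cos(\phi_j-y/2)\prod_{k=1}^jr(u_k),\qquad y=\sum_{k=1}^j(1-u_k). \tag{16}$$

We have $r(1)=1$, and $\log r$ is concave on $[0,1]$ because
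$$(\log r)''(x)=-\frac1{4\sin^2(x/2)}+\frac{\tau^2}{4\sinh^2(\tau x/2)}\le0 .$$
Its slope at $1$ is $\beta=\frac12\cot\frac12-\tau/(e^\tau-1)>0$. Hence $\prod_kr(u_k)\le e^{-\beta y}$. For $u_k=1-y/j$, the product converges to $e^{-\beta y}$ uniformly over $y\in[0,4\pi]$.

Define the positive continuous periodic function
$$Q(\phi)=\max_{y\ge0}e^{-\beta y}\cos(\phi-y/2),$$
whose maximum is attained in $[0,4\pi]$. If $\lambda Q(\phi_j)<1$, then (16) is positive everywhere, so $j$ is definite.

For every large $j$, (16) is positive somewhere, since the cosine can be made zero. Thus two consecutive large orders together take both signs. Also, for each fixed $\eta>0$, every large $j$ with $\lambda Q(\phi_j)\ge1+\eta$ is indefinite.

Each level set of $Q$ is finite modulo $2\pi$. Indeed, a maximizer is either $y=0$, where $Q(\phi)=\cos\phi$, or a point with $\phi-y/2\equiv\arctan(2\beta)$ modulo $2\pi$. In the latter case the value of $Q$ determines $y$, and hence $\phi$.

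Since $\pi$ is irrational, the sequence $\phi_j$ is equidistributed modulo $2\pi$. We conclude that $g_\lambda$ is regular, with
$$\delta(g_\lambda)=\frac1{2\pi}\mathrm{Leb}\{\phi\in[0,2\pi):\lambda Q(\phi)<1\}.$$
This is continuous in $\lambda$. It equals $1$ for small $\lambda$ and $0$ for large $\lambda$. By Theorem 1, $\gamma(g_\lambda)$ takes every value in $[3/4,1]$. ∎

## 6. Conclusion and future directions

For sparse reward vectors, the possible improvement over $\sqrt{N^KT}$ is governed by the density of orders at which the link's differences have a fixed sign. MNL assortment optimization becomes learnable from nearly linearly many customers, with optimal exponent $3/4$. The logistic link gains only a fixed power of $N$.

Three questions remain open. We do not know the exact exponent for all irregular links. For MNL, the optimal power of $N$ and the dependence on $K$ and $s$ are undetermined. Finally, our policy comes from minimax duality, and an efficient policy with the same guarantee would be useful.
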